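# Denominators in Discrete Fenchel Duality: A Trichotomy for Invariant Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Murota's Fenchel-type theorem provides integer primal and dual optima for two M-convex or two L-convex functions. We ask which other theorems of this kind exist when fractions are permitted. The functions considered are integer-valued, convex-extensible, and have finite effective domains in the integer lattice. Take two classes of such functions, each containing a nonseparable function. Assume that each is closed under renaming of variables, direct sums, integer translation and negation of the argument, positive integer multiples, and addition of integer affine functions. We prove that the optimal values of the Fenchel problems for the convex closures, with one function from each class, form one of three sets: $\mathbf Z$, $\frac12\mathbf Z$ or $\mathbf Q$. The first occurs exactly when all the functions are M$^\natural$-convex or all are L$^\natural$-convex. The second occurs in the remaining cases in which all belong to one of two signed extensions of these classes, defined by the root system of type B. Half-integer primal and dual optima then exist. In the third case the denominators grow at least exponentially with the number of variables.

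**Keywords:** discrete convex analysis, Fenchel duality, half-integrality, bisubmodular polyhedron, root system

## 1 Introduction

A duality theorem in combinatorial optimization usually makes two assertions. One is a min-max equality for a convex relaxation, which holds for general reasons. The other is that the optimal solutions have small denominators. This paper determines when the second assertion holds for Fenchel duality, among classes of functions that are closed under a few elementary operations.

Let $V$ range over nonempty finite sets. For $f:\mathbf Z^V\to\mathbf Z\cup\{+\infty\}$ we write $\overline f$ for the convex closure and
$$f^*(p)=\sup\{\langle p,x\rangle-f(x)\mid x\in\mathbf Z^V\}\qquad(p\in\mathbf R^V)$$
for the conjugate. Let $\mathcal F$ be the class of those $f$ whose effective domain is finite and nonempty and which agree with $\overline f$ on $\mathbf Z^V$. A pair $f,g\in\mathcal F$ on the same set $V$ is *feasible* if $\operatorname{dom}\overline f\cap\operatorname{dom}\overline g\ne\emptyset$. For a feasible pair, polyhedral Fenchel duality [21, Theorem 31.1] defines a rational number
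$$\mu(f,g)=\min_{x\in\mathbf R^V}\{\overline f(x)+\overline g(x)\}=\max_{p\in\mathbf R^V}\{-f^*(p)-g^*(-p)\}.\tag{1.1}$$

Murota [17] showed by examples that convex extensibility does not give integer solutions in (1.1). Guided by matroid theory, he then developed two classes that do give them, the M-convex and the L-convex functions. One may hope for further theories by accepting a fixed denominator, as is common in matching and multiflow problems. The next two examples suggest candidates. We write $\delta_S$ for the indicator function of $S$ and $\chi_i$ for the $i$th unit vector.

**Example 1.1** [denominator two] Let $f(x)=\delta_{\{(0,0),(1,1)\}}(x)+x_1$ and $g=\delta_{\{\chi_1,\chi_2\}}$. The convex hulls of the domains meet only at $(\frac12,\frac12)$, so $\mu(f,g)=\frac12$. □

**Example 1.2** [denominator three] Let $f(x)=\delta_{\{(0,0,0),(1,1,1)\}}(x)+x_1$ and $g=\delta_{\{\chi_1,\chi_2,\chi_3\}}$. In the same way, $\mu(f,g)=\frac13$. □

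To ask whether these examples belong to a theory, we must say which operations a theory admits. We call a nonempty class $\mathcal C\subseteq\mathcal F$ *invariant* if it is closed under the following.

**(I1)** Renaming the variables by a bijection $V\to V'$.

**(I2)** Direct sums $f_1(x)+f_2(y)$, with disjoint sets of variables.

**(I3)** Passing from $f(x)$ to $f(a+x)$ or $f(a-x)$, where $a\in\mathbf Z^V$.

**(I4)** Passing from $f(x)$ to $\lambda f(x)+\langle p,x\rangle+\beta$, where $\lambda\ge1$, $\beta$ and $p$ are integral.

The classes $\mathcal M^\natural$ and $\mathcal L^\natural$ of M$^\natural$-convex and L$^\natural$-convex members of $\mathcal F$ are invariant. These are the standard variants of M- and L-convexity [18]. No exchange axiom is assumed in (I1)–(I4), and neither is closure under addition or convolution. A class is *nonseparable* if some member is not of the form $\sum_i f_i(x_i)$.

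For nonseparable invariant classes $\mathcal C$ and $\mathcal D$, which may coincide, we determine
$$\Gamma(\mathcal C,\mathcal D)=\{\mu(f,g)\mid f\in\mathcal C,\ g\in\mathcal D,\ (f,g)\text{ feasible}\}.$$
The answer involves the *roots* $\pm\chi_i$ and $\pm\chi_i\pm\chi_j$ $(i\neq j)$. Let $\mathcal M^\pm$ consist of the $f\in\mathcal F$ for which the edges of the affinity domains of $\overline f$ are parallel to roots. Let $\mathcal L^\pm$ consist of those for which these domains are described by inequalities with roots as normal vectors. Table 1 summarizes Theorem 4.1.

*Table 1: Two nonseparable invariant classes in $\mathcal F$ (the first applicable row holds)*

| $\mathcal C\cup\mathcal D$ is contained in | $\Gamma(\mathcal C,\mathcal D)$ | Denominators needed in (1.1) |
|---|---|---|
| $\mathcal M^\natural$, or $\mathcal L^\natural$ | $\mathbf Z$ | $1$ |
| $\mathcal M^\pm$, or $\mathcal L^\pm$ | $\frac12\mathbf Z$ | $2$ |
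| none of these | $\mathbf Q$ | at least exponential in the worst case |

The main assertion is that nothing lies between the second and third rows. Among such classes there is no theory with denominator three or four, none with polynomially growing denominators, and none that needs all powers of two but no odd prime. Example 1.1 belongs to a half-integral theory. Any two invariant classes containing the functions of Example 1.2 produce every rational number.

The closest earlier work is that of Danilov–Koshevoy [3]. They describe classes of polyhedra in a fixed lattice with integral intersections by means of pure and unimodular systems. Related necessary conditions for the existence of market equilibria are due to Gul–Stacchetti [9], Baldwin–Klemperer [2], Jagadeesan–Teytelboym [12] and Lang–Yang [15]. These results concern exact integrality. So does the theorem of Murota–Tamura [19] for an integrally convex function and a separable one.

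On the half-integral side, Kolmogorov [14] characterizes totally half-integral relaxations of Boolean functions by bisubmodularity. Fujishige [7] introduced BS-convex functions, which correspond to $\mathcal M^\pm$. Iwamasa [11] has recently established conjugacy and local optimality theorems over all classical root systems. In these papers the denominator two, or the root system, is given at the outset, whereas here it is the conclusion. The question of bounded denominators is modelled on Karzanov's fractionality problem for multiflows; see Hirai [10].

Three ideas in our proof have precedents. Feder [5] simulates copies of a variable when each variable may occur only twice. Gomory–Johnson [8] derive linearity from local additivity. Binary expansions are used to encode large coefficients in universality theorems such as that of De Loera–Onn [4].

Section 2 collects polyhedral facts. Section 3 proves half-integral duality for $\mathcal M^\pm$ and $\mathcal L^\pm$. Section 4 proves the trichotomy, and Section 5 applies it to intersections of polytopes and to Lagrange duality.

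## 2 Preliminaries on Cells and Roots

For $f\in\mathcal F$ and $p\in\mathbf R^V$ put $f[p](x)=f(x)+\langle p,x\rangle$, and define $\overline f[p]$ likewise. A *cell* of $f$ is a set $\operatorname{argmin}\overline f[-p]$. The cells are the projections of the bounded faces of the epigraph of $\overline f$. They are integral polytopes, they subdivide $\operatorname{dom}\overline f$, and each is obtained from a rational $p$. Every nonempty face of a cell is a cell. The one-dimensional cells are the *edges* of $f$.

We write $\operatorname{lin}K$ for the linear space parallel to a polytope $K$. It is spanned by the edges of $K$ at any one vertex. A *relation* of $K$ is a nonzero vector of $(\operatorname{lin}K)^\perp$ with inclusion-minimal support, that is, an elementary vector in the sense of [21, Section 22]. The relations span $(\operatorname{lin}K)^\perp$. If $w$ is a relation with support $S$, then every vector of $(\operatorname{lin}K)^\perp$ supported in $S$ is a multiple of $w$. Consequently,
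$$\text{the projection of }\operatorname{lin}K\text{ to }\mathbf R^S\text{ is }\{d\in\mathbf R^S\mid\langle w,d\rangle=0\}.\tag{2.1}$$

The *denominator* of a number or vector $x$ is the least positive integer $k$ for which $kx$ is integral, and is $+\infty$ if there is none.

We use two known theorems. The first combines the characterizations by minimizers in [18, Theorems 6.30 and 7.17] and [16, Proposition 2.2] with the polyhedral descriptions in [6, Section 17] and [18, Section 5.5].

**Theorem 2.1** *Let $f\in\mathcal F$.*

*(1) $f$ is separable if and only if each edge is parallel to some $\chi_i$.*

*(2) $f\in\mathcal M^\natural$ if and only if each edge is parallel to some $\chi_i$ or $\chi_i-\chi_j$.*

*(3) $f\in\mathcal L^\natural$ if and only if each cell is described by inequalities $\pm x_i\le\beta$ and $x_i-x_j\le\beta$ with integer right-hand sides.* □

**Theorem 2.2** ([17, Theorem 5.2], [18, Theorem 8.21]) *For a feasible pair in $\mathcal M^\natural$, or in $\mathcal L^\natural$, both sides of (1.1) are attained by integer vectors.* □

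**Lemma 2.3** *Let $\Phi=-\Phi$ be a set of integer vectors and $K$ an integral polytope. Suppose that $(\operatorname{lin}F)^\perp$ is spanned by members of $\Phi$ for each nonempty face $F$ of $K$. Then $K$ is described by inequalities $\langle r,x\rangle\le\beta$ with $r\in\Phi$ and $\beta\in\mathbf Z$.*

(Proof) The case $F=K$ gives equations for the affine hull. For a facet $F$, choose $r\in\Phi$ in $(\operatorname{lin}F)^\perp\setminus(\operatorname{lin}K)^\perp$. Then $r$ or $-r$ defines $F$. Each right-hand side is attained at an integer vertex. □

The next lemma is the classical half-integrality of bidirected incidence matrices; see [1].

**Lemma 2.4** *(1) A nonempty polyhedron described by inequalities $\langle r,x\rangle\le\beta$, with roots $r$ and integers $\beta$, contains a half-integer point.*

*(2) Let $a,b\in\mathbf Z^V$, and let $U,W$ be subspaces spanned by roots. If $(a+U)\cap(b+W)$ is nonempty, it contains a half-integer point.*

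(Proof) Let $B$ be a nonsingular square submatrix of a matrix whose columns are roots. Consider $B^{\top}y=c$ with $c$ integral, and join two unknowns if they occur in a common equation. Along a spanning tree of a component, every unknown is expressed as $\pm t$ plus an integer, where $t$ is one of them. Since the solution is unique, another equation determines $t$, and the coefficient of $t$ in it is $\pm1$ or $\pm2$. Thus $B^{-1}$ is half-integral.

For (1), take a basic solution of the equations defining a minimal face. For (2), take a basic solution of $A\lambda-A'\lambda'=b-a$, where the columns of $A$ and $A'$ are roots spanning $U$ and $W$. □

## 3 Signed M-convex and L-convex Functions

### 3.1 Definitions and examples

The two classes can be defined symmetrically:
$$\begin{aligned}\mathcal M^\pm&=\{f\in\mathcal F\mid \operatorname{lin}K\text{ is spanned by roots for each cell }K\},\\ \mathcal L^\pm&=\{f\in\mathcal F\mid(\operatorname{lin}K)^\perp\text{ is spanned by roots for each cell }K\}.\end{aligned}$$
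These agree with the descriptions in the Introduction, the second by Lemma 2.3. Both classes are invariant, and both are closed under changing the signs of individual variables. Theorem 2.1 gives $\mathcal M^\natural\subseteq\mathcal M^\pm$ and $\mathcal L^\natural\subseteq\mathcal L^\pm$. The two functions of Example 1.2 show that neither signed class contains the other.

**Example 3.1 (BS-convex functions)** The polytopes with edges parallel to roots are the bisubmodular polytopes. Thus $\mathcal M^\pm$ consists of the BS-convex functions of [7] with finite effective domain. □

**Example 3.2 (Bisubmodular functions)** An integer-valued bisubmodular function on $\{-1,0,1\}^V$ belongs to $\mathcal L^\pm$. Indeed, its convex closure is affine on the simplices into which the hyperplanes $\langle r,x\rangle=0$, for roots $r$, divide the cube [20]. □

Inequalities with roots as normals are often called UTVPI constraints. Their integer solution sets are characterized in [13]. Membership in $\mathcal L^\pm$ requires such a description of the cells themselves, which are integral polytopes.

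### 3.2 Half-integral duality

We first show that a member of $\mathcal L^\pm$ has an integer slope on each cell.

**Lemma 3.1** *Let $K$ be a cell of $f\in\mathcal L^\pm$.*

*(1) The differences of the integer points of $K$ generate $\mathbf Z^V\cap\operatorname{lin}K$.*

*(2) There is $q\in\mathbf Z^V$ such that $\overline f[-q]$ is constant on $K$.*

(Proof) (1) We use induction on $d=\dim K$. For $d\le2$, every integral polytope contains a unimodular simplex of its own dimension. Let $d\ge3$, and let $\Lambda$ be the group generated by the differences.

The space $\operatorname{lin}K$ is defined by equations $x_i=0$ and $x_i=\pm x_j$. Projection to a suitable set $S$ of $d$ coordinates therefore identifies $\mathbf Z^V\cap\operatorname{lin}K$ with $\mathbf Z^S$. Under this identification a root, viewed as a functional on $\operatorname{lin}K$, becomes a multiple of a root of $\mathbf Z^S$. Hence every facet has a root $r\in\mathbf Z^S$ as normal, and $\Lambda\supseteq\mathbf Z^S\cap r^\perp$ by induction.

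The facet normals span $\mathbf R^S$. Since $d\ge3$, there are two of them, $r$ and $r'$, and an index $i$ with $r_i=\pm1$ and $r'_i=0$. Then $\Lambda$ contains both $\chi_i$ and $\mathbf Z^S\cap r^\perp$, and these generate $\mathbf Z^S$.

(2) Write $K=\operatorname{argmin}\overline f[-p]$. For integer points $x,y\in K$ we have $\langle p,x-y\rangle=f(x)-f(y)\in\mathbf Z$. By (1), $p$ is integer-valued on $\mathbf Z^V\cap\operatorname{lin}K$. This group is a direct summand of $\mathbf Z^V$, so some $q\in\mathbf Z^V$ agrees with $p$ on it. □

**Theorem 3.2 (Half-Integral Duality)** *For a feasible pair in $\mathcal M^\pm$, or in $\mathcal L^\pm$, both sides of (1.1) are attained by half-integer vectors.*

(Proof) Let $z$ and $p^\circ$ be optimal in (1.1). The sets of primal and dual optima are, respectively,
$$\operatorname{argmin}\overline f[-p^\circ]\cap\operatorname{argmin}\overline g[p^\circ],\qquad \partial\overline f(z)\cap(-\partial\overline g(z)).\tag{3.1}$$

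[The class $\mathcal M^\pm$] Let $x$ be a vertex of the first set in (3.1). The affine hulls of the smallest cells of $f$ and $g$ containing $x$ meet only at $x$. By Lemma 2.4(2), $x$ is half-integral.

Next let $K$ be the smallest cell of $f$ containing $z$, and let $a$ be a vertex of $K$. Each edge of $f$ at $a$ contains $a+r$ for a root $r$. The point $a$ minimizes $\overline f[-p]$ if and only if this function decreases along none of these edges, that is,
$$\langle p,r\rangle\le f(a+r)-f(a)$$
for all such $r$. We have $p\in\partial\overline f(z)$ if and only if, in addition, equality holds for the edges contained in $K$. The same argument applies to $g$, so Lemma 2.4(1) gives a half-integer dual optimum.

[The class $\mathcal L^\pm$] A half-integer primal optimum exists by Lemmas 2.3 and 2.4(1). For the dual, note that $\partial\overline f(z)$ is defined by the inequalities
$$\overline f[-q](z)\le f[-q](x)\qquad(x\in\operatorname{dom}f)$$
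in the variable $q$. Choose $p$ in a minimal face of the second set in (3.1), and put $K=\operatorname{argmin}\overline f[-p]$. The inequalities tight at $p$, taken as equations, say that $\overline f[-q]$ is constant on $K$. By Lemma 3.1(2), their solutions form an integer translate of $(\operatorname{lin}K)^\perp$, a space spanned by roots.

The same holds for $g$. The minimal face is the intersection of these two affine spaces, and Lemma 2.4(2) completes the proof. □

## 4 Classification of Invariant Classes

### 4.1 The trichotomy

**Theorem 4.1 (Trichotomy)** *Let $\mathcal C,\mathcal D\subseteq\mathcal F$ be nonseparable invariant classes, and put $\Gamma=\Gamma(\mathcal C,\mathcal D)$.*

*(1) If $\mathcal C\cup\mathcal D$ is contained in $\mathcal M^\natural$ or in $\mathcal L^\natural$, then $\Gamma=\mathbf Z$. Every feasible pair in $\mathcal C\times\mathcal D$ has integer primal and dual optima in (1.1).*

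*(2) If the hypothesis of (1) fails but $\mathcal C\cup\mathcal D$ is contained in $\mathcal M^\pm$ or in $\mathcal L^\pm$, then $\Gamma=\frac12\mathbf Z$. Every feasible pair in $\mathcal C\times\mathcal D$ has half-integer primal and dual optima.*

*(3) In all other cases $\Gamma=\mathbf Q$. Moreover, there is $\gamma>1$, depending on the classes, with the following property. For every sufficiently large $n$, there is a feasible pair in $\mathcal C\times\mathcal D$ with at most $n$ variables for which the optimal value, every primal optimum and every dual optimum have denominator at least $\gamma^n$.*

The proof occupies the rest of this section, throughout which $\mathcal C$ and $\mathcal D$ are fixed. We assemble cells into networks and find two sources of large denominators. One is an edge whose nonzero entries differ in absolute value. The other is the presence of both an edge and a relation with at least three nonzero entries.

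### 4.2 Networks of cells

Cells of members of $\mathcal C$ are called *left cells*, and cells of members of $\mathcal D$ *right cells*. All definitions and arguments apply with the two sides interchanged.

The left cells are closed under faces, renaming, products and the maps $x\mapsto a\pm x$ with $a$ integral. By (I4), each equals $\operatorname{argmin}\overline f$ for some $f\in\mathcal C$ with $\min f=0$. By taking products of vertices, we can fix a dimension $n_0$ in which the origin is both a left and a right cell.

A *left piece* is obtained from a left cell in two steps. First delete any number of coordinates that are constant on the cell, retaining at least one coordinate. Then intersect with a box having integer bounds. The retained coordinates are the *ends* of the piece, and the number of coordinates of the original cell is its *order*. Integer translates and negatives of left pieces are left pieces. A single integer point with one end is a piece of order $n_0$ on either side, called a *pin*.

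A *network* is a finite list of pieces together with a bijection between all left ends and all right ends. The matched pairs are its *links*, and their number is its *size*. A *solution* assigns real numbers to the links so that the values at the ends of each piece form a point of that piece. The solutions form a polytope, whose vertices we call the vertices of the network.

**Lemma 4.2** *Let $z$ be a vertex of a network of size $s$ with pieces of order at most $\nu$, and let $c$ be an integer vector indexed by the links. There is a feasible pair $(f,g)\in\mathcal C\times\mathcal D$ with $O(\nu s)$ variables such that $\mu(f,g)=\langle c,z\rangle$. Its primal optimum is unique and has $z$ as a subvector. The implied constant depends only on $n_0$.*

(Proof) We first remove the boxes. Cut each link on which a box bound is tight at $z$, and attach to each of its two ends a pin at that integer value. Then discard all box bounds. Duplicating the values on the cut links gives a solution $z'$ of the new network. Every new solution sufficiently close to $z'$ comes from an old solution, so $z'$ is a vertex.

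Let $P'$ and $Q'$ be the products of the new left and right pieces. Restoring the deleted coordinates and translating, we obtain a left cell $P'\times\{0\}^{d_1}$ and a right cell $Q'\times\{0\}^{d_2}$, where $d_1,d_2=O(\nu s)$. It follows that
$$P=(P')^{n_0}\times\{0\}^{n_0(d_1+d_2)},\qquad Q=(Q')^{n_0}\times\{0\}^{n_0(d_1+d_2)}$$
are a left and a right cell in the same space. The point $\hat z=(z',\dots,z',0)$ is a vertex of $P\cap Q$. Replace $P$ and $Q$ by their smallest faces containing $\hat z$, so that $P\cap Q=\{\hat z\}$.

Choose $f_0\in\mathcal C$ and $g_0\in\mathcal D$ with minimum zero, whose convex closures have minimizer sets $P$ and $Q$. The polyhedral function $\overline{f_0}+\overline{g_0}$ vanishes only at $\hat z$, and is therefore at least $\varepsilon\|x-\hat z\|$ for some $\varepsilon>0$. Extend $c$ by zeros. For a large integer $\lambda$, the functions $f=\lambda f_0+\langle c,\cdot\rangle$ and $g=\lambda g_0$ have the required properties. □

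The set $\Gamma$ is nonempty, and it is closed under addition and under adding integers. Since its members are rational, it is a group containing $\mathbf Z$. In particular, if one member has denominator $q$, then $\frac1q\mathbf Z\subseteq\Gamma$.

We call $(\mathcal C,\mathcal D)$ *wild* if $\Gamma=\mathbf Q$ and the following holds. For each $m\ge1$ there is a network of size $O(m)$, with pieces of order $O(1)$, having a vertex $z$ such that $\langle c,z\rangle$ has denominator at least $2^m-1$ for some integer vector $c$.

Take a primitive integer vector parallel to an edge of a member of $\mathcal C$, and delete its zero entries. The resulting vector $u$, with its entries in any order, is a *left direction*. Its *length* is its number of entries. The segment $[0,u]$ is a left piece. By Theorem 2.1(1), each side has a direction of length at least two. We also use the following observation:
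$$\text{if }x\equiv tu\pmod 1\text{ for some }t\in\mathbf R,\text{ then }x\text{ lies in an integer translate of }[0,u].\tag{4.1}$$

### 4.3 Directions with unequal entries

**Lemma 4.3** *If some direction has two entries of different absolute values, then $(\mathcal C,\mathcal D)$ is wild.*

(Proof) We may assume that $u$ is a left direction of length $a$ with $|u_1|\ne|u_2|$. Write $u_1=h\alpha$ and $u_2=h\beta$, where $\alpha,\beta$ are coprime integers. Let $v$ be a right direction of length $b\ge2$.

For $\theta\in\mathbf R$ define a network $T(\theta)$ with links $(i,j)$, where $1\le i\le a$ and $1\le j\le b$. Give the link $(i,j)$ a *base value*, the fractional part of $\theta u_iv_j/(hv_1)$. For each $j$, place a translate of the left segment $[0,u]$ on the links $(\cdot,j)$. For each $i$, place a translate of the right segment $[0,v]$ on the links $(i,\cdot)$. By (4.1), the translates can be chosen so that the base values form a solution. The links $(1,1)$ and $(2,1)$ have base values congruent to $\alpha\theta$ and $\beta\theta$.

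Take disjoint networks $T(\theta_0),\dots,T(\theta_{m-1})$. If $\alpha\theta_k\equiv\beta\theta_l\pmod1$, we can *join $k$ to $l$* by exchanging the right ends of the link $(1,1)$ of $T(\theta_k)$ and the link $(2,1)$ of $T(\theta_l)$. The base values remain a solution.

After such joins, consider the difference between an arbitrary solution and the base solution. In $T(\theta_k)$, let $x_k,x'_k$ be its values at the first two ends of the first left segment. Let $y_k,y'_k$ be its values at the first ends of the first two right segments. Clearly $\beta x_k=\alpha x'_k$.

On those two right segments the difference has the form $\tau v$ and $\tau'v$. The links $(1,2)$ and $(2,2)$ are unchanged and meet the same left segment, so $\beta\tau=\alpha\tau'$. Hence $\beta y_k=\alpha y'_k$ as well. Put $\xi_k=|x_k|+|y_k|$ and $\xi'_k=|x'_k|+|y'_k|$. Then
$$|\beta|\,\xi_k=|\alpha|\,\xi'_k,\qquad\xi_k=\xi'_l\ \text{ whenever $k$ is joined to $l$}.\tag{4.2}$$

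[A cycle] Put $N=\alpha^m-\beta^m$ and $\theta_k=\alpha^k\beta^{m-1-k}/N$. We have $\alpha\theta_k=\beta\theta_{k+1}$ for $k<m-1$, and $\alpha\theta_{m-1}-\beta\theta_0=1$. Join each $k$ to $k+1$ modulo $m$.

Since $|\alpha|\ne|\beta|$, summing (4.2) shows that every $\xi_k$ vanishes. Thus one link has a value congruent to $\alpha^m/N$ in every solution. Its denominator is $|N|\ge2^m-1$, and the network has size $abm$.

[A path] Put $\theta_k=(\alpha/\beta)^k$, and join $k$ to $k+1$ for $k<m-1$. The link $(2,1)$ of $T(\theta_0)$ has base value zero. Fix it at zero by a box bound.

Then $\xi'_0=0$, and (4.2) again shows that every $\xi_k$ vanishes. One link therefore always has a value congruent to $(\alpha/\beta)^m$, with denominator $|\beta|^m$. Interchanging $u_1$ and $u_2$ gives the denominator $|\alpha|^m$.

Every prime power divides $\alpha^m$, $\beta^m$ or $\alpha^m-\beta^m$ for some $m\ge1$. Lemma 4.2 now yields $\Gamma=\mathbf Q$. □

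### 4.4 Long directions and long relations

In this subsection we assume that

**(A)** every direction has entries $\pm1$, and some direction has length at least three.

In a network each variable is shared by exactly two pieces. The next lemma removes this restriction.

Let $H\subseteq[0,1]^n$ be a left piece. A *system over $H$* is a finite list of constraints, each requiring a specified $n$-tuple of variables to lie in $H$. Each variable occurs at least once and may occur any number of times.

**Lemma 4.4** *Assume (A), and fix $H$. The solution polytope of a system over $H$ with $M$ constraints is a coordinate projection of the solution polytope of a network of size $O(M)$, with pieces of order $O(1)$.*

(Proof) Choose a left direction $u$ and a right direction $v$ of lengths $a,b\ge2$, with $\max(a,b)\ge3$ and $u_1=v_1=1$.

Form a grid of links $(i,j)$, with the left segment $[0,v_ju]$ on $(\cdot,j)$ and the right segment $[0,u_iv]$ on $(i,\cdot)$. Parametrize each segment by $t\in[0,1]$, starting from the origin. An end in position $(i,j)$ then has value $tu_iv_j$. Thus a link between two ends in the same position says exactly that two parameters are equal.

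For a variable with $d$ occurrences, take $d$ copies of this grid. Cut the link $(1,1)$ in each copy, leaving both ends open. Reconnect the links $(2,2)$ cyclically, so that the left end in each copy meets the right end in the next.

The complete bipartite graph $K_{a,b}$ remains connected when two disjoint edges are removed, because $a,b\ge2$ and $\max(a,b)\ge3$. All parameters in the $d$ copies are therefore equal. The $d$ open left ends and $d$ open right ends carry a common value, which can be any $t\in[0,1]$.

Now take one copy of $H$ for each constraint, and attach its ends to open right ends belonging to the appropriate variables. The resulting partial network $\mathcal N$ represents the system exactly. Its only open ends are left ends, each carrying the value of a variable.

To close them, take copies $\mathcal N_1,\dots,\mathcal N_b$ of $\mathcal N$, and multiply all pieces of $\mathcal N_j$ by $v_j$. Attach the $b$ copies of each open end to one right segment $[0,v]$. A solution of this network gives a solution of the system on $\mathcal N_1$. Conversely, a solution of the system extends to $\mathcal N$, and placing $v_j$ times this extension on $\mathcal N_j$ satisfies all the added segments. □

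**Lemma 4.5** *Assume (A). If some cell has a relation with at least three nonzero entries, then $(\mathcal C,\mathcal D)$ is wild.*

(Proof) We may assume that the cell $G$ is a left cell. Let $w$ be the relation, with support $S\supseteq\{1,2,3\}$. Delete the constant coordinates of $G$. None of them belongs to $S$, by minimality.

Choose a point $x^\circ$ in the relative interior of $G$ with no integer coordinate. After an integer translation, $x^\circ\in(0,1)^n$. Put $H=G\cap[0,1]^n$, and let $H_S$ be its projection to $\mathbf R^S$.

For an integer $\ell\ge1$, binary expansion gives a set $A\subseteq\{0,\dots,\ell\}$ of size $O(\log2\ell)$ that contains $0,1,\ell$ and in which each $k\ge2$ is a sum $i+j$ of two smaller members. Let $\Pi$ contain one such pair $(i,j)$ for each $k\in A$ with $k\ge2$, together with $(k,0)$ and $(0,k)$ for all $k\in A$.

Introduce variables $X_k,Y_k,Z_k$ for $k\in A$, and a vector $W$ of variables indexed by $S\setminus\{1,2,3\}$. Let $R_\ell$ be the polytope defined by
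$$(X_i,\,Y_j,\,Z_{i+j},\,W)\in H_S\qquad((i,j)\in\Pi).\tag{4.3}$$
Giving each constraint its own variables for the coordinates outside $S$ turns (4.3) into a system over $H$. By Lemma 4.4, $R_\ell$ is a coordinate projection of the solution polytope of a network of size $O(\log2\ell)$. Each vertex of $R_\ell$ is the image of a vertex of that network.

*Claim.* In every point of $R_\ell$, the values $X_k,Y_k,Z_k$ are affine functions of $k$. Retaining $W$ and the variables with indices $0$ and $\ell$ gives an affine bijection $R_\ell\to R_1$.

[Proof of Claim] The functional $w$ is constant on $H_S$. Comparing the constraints $(i,j)$ and $(0,0)$ gives
$$w_1(X_i-X_0)+w_2(Y_j-Y_0)+w_3(Z_{i+j}-Z_0)=0.$$
The pairs $(k,0)$ and $(0,k)$ show that
$$w_1(X_k-X_0)=w_2(Y_k-Y_0)=-w_3(Z_k-Z_0).$$
Call this number $\varphi(k)$. The other pairs give $\varphi(i+j)=\varphi(i)+\varphi(j)$, so $\varphi(k)=k\varphi(1)$ by induction. This proves the first assertion and the injectivity of the map.

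Conversely, take a point of $R_1$, rename its index $1$ as $\ell$, and interpolate linearly. The vector in (4.3) is then the convex combination of
$$(X_0,Y_0,Z_0,W),\qquad(X_\ell,Y_0,Z_\ell,W),\qquad(X_0,Y_\ell,Z_\ell,W)$$
with coefficients $1-(i+j)/\ell$, $i/\ell$ and $j/\ell$. These three vectors lie in $H_S$, so (4.3) holds. The claim is proved.

Let $y$ be the projection of $x^\circ$ to $\mathbf R^S$. By (2.1), for small $\varepsilon>0$ the points
$$y,\qquad y+\varepsilon\Bigl(\frac{\chi_1}{w_1}-\frac{\chi_3}{w_3}\Bigr),\qquad y+\varepsilon\Bigl(\frac{\chi_2}{w_2}-\frac{\chi_3}{w_3}\Bigr)$$
lie in $H_S$. They define a point of $R_1$ with $X_1\ne X_0$. Hence the rational polytope $R_1$ has a vertex at which $X_1-X_0$ is a nonzero rational number $\Delta$.

By the claim, $R_\ell$ has a vertex with $X_1-X_0=\Delta/\ell$, where $\Delta$ does not depend on $\ell$. Given an integer $q\ge1$, let $\ell$ be $q$ times the absolute value of the numerator of $\Delta$. We obtain a network of size $O(\log2q)$ with a vertex at which the difference of two coordinates has denominator divisible by $q$. Lemma 4.2 gives $\Gamma=\mathbf Q$, and $q=2^m$ gives the required growth. □

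**Lemma 4.6** *If $(\mathcal C,\mathcal D)$ is not wild, then $\mathcal C\cup\mathcal D$ is contained in $\mathcal M^\pm$ or in $\mathcal L^\pm$.*

(Proof) Directions are primitive, so by Lemma 4.3 their entries are $\pm1$. If all have length at most two, then $\mathcal C\cup\mathcal D\subseteq\mathcal M^\pm$.

Otherwise (A) holds, and by Lemma 4.5 every relation $w$ of every cell $K$ has at most two nonzero entries. Suppose its support is $\{i,j\}$. By minimality, $x_i$ is not constant on $K$. Some edge of $K$ therefore has a direction vector $r\in\{0,\pm1\}^V$ with $r_i\ne0$. The equation $w_ir_i+w_jr_j=0$ gives $|w_i|=|w_j|$. Thus all relations are multiples of roots, and $\mathcal C\cup\mathcal D\subseteq\mathcal L^\pm$. □

### 4.5 The integral case

It remains to distinguish $\mathbf Z$ from $\frac12\mathbf Z$. The first step below uses the familiar conflict between the directions $(1,1)$ and $(1,-1)$; compare [17, Example 1.2] and [12].

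**Lemma 4.7** *If $\Gamma=\mathbf Z$, then $\mathcal C\cup\mathcal D$ is contained in $\mathcal M^\natural$ or in $\mathcal L^\natural$.*

(Proof) All vertices of networks are integral by Lemma 4.2, and all directions have entries $\pm1$ by Lemma 4.3.

Let $u$ and $v$ be a left and a right direction of lengths $a,b\ge2$, and suppose that $u_1u_2\ne v_1v_2$. Take $b$ copies of $[0,u]$ and $a$ copies of $[0,v]$, each translated to contain the vector $(\frac12,\dots,\frac12)$. Link the first two ends of one left segment to the first two ends of one right segment, and link the other ends arbitrarily.

The constant vector $\frac12$ is a solution. Since $(u_1,u_2)$ and $(v_1,v_2)$ are linearly independent, the two chosen links have value $\frac12$ in every solution. This contradicts integrality.

Entries of directions may be reordered, and both sides have directions of length at least two. Hence there is a sign $\sigma$ such that any two entries of any one direction have product $\sigma$. If $\sigma=-1$, every edge is parallel to some $\chi_i$ or $\chi_i-\chi_j$, and Theorem 2.1(2) applies.

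Let $\sigma=+1$, so that every edge is parallel to a $0$–$1$ vector. We claim that no cell $G$ has a relation $w$ whose support $S$ has three or more elements. If (A) holds, this follows from Lemma 4.5. Otherwise every edge is parallel to some $\chi_i$ or $\chi_i+\chi_j$, and $(1,1)$ is a direction on both sides.

Suppose in this case that such $G$ and $w$ exist, and fix a vertex $x^\circ$ of $G$. By (2.1), the primitive edge vectors at $x^\circ$ project to vectors spanning the hyperplane $w^\perp$ in $\mathbf R^S$. A nonzero projection must be $\pm(\chi_i+\chi_j)$ with $i,j\in S$, and then it is the whole edge vector. At least $|S|-1$ different pairs $\{i,j\}$ occur, so two of them intersect. We obtain
$$r=\pm(\chi_i+\chi_j),\qquad r'=\pm(\chi_j+\chi_k),\qquad x^\circ+r,\ x^\circ+r'\in G,$$
with $i,j,k$ distinct and $w_i=-w_j=w_k$.

The point $z=x^\circ+(r+r')/2$ lies in $G$, and its only noninteger coordinates are $z_i$ and $z_k$. Form a network by attaching the ends $i,k$ of $G$ to a translate of $[0,(1,1)]$ through $(z_i,z_k)$, and pinning all other ends at their values in $z$. The relation fixes $x_i+x_k$, and the segment fixes $x_i-x_k$. Thus $z$ is the only solution, a contradiction. This proves the claim.

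As in Lemma 4.6, every relation is now a multiple of some $\chi_i$ or $\chi_i-\chi_j$. Lemma 2.3 and Theorem 2.1(3) give $\mathcal C\cup\mathcal D\subseteq\mathcal L^\natural$. □

### 4.6 Proof of Theorem 4.1

If $kp$ is integral, then so are $kf^*(p)$ and $kg^*(-p)$. The denominator of $\mu(f,g)$ therefore divides that of every rational dual optimum.

Assertion (1) follows from Theorem 2.2. In case (2), Theorem 3.2 gives the half-integer optima and the inclusions $\mathbf Z\subseteq\Gamma\subseteq\frac12\mathbf Z$. Lemma 4.7 excludes $\Gamma=\mathbf Z$.

In case (3) the pair of classes is wild by Lemma 4.6, so $\Gamma=\mathbf Q$. By Lemma 4.2 there is a constant $C$ such that, for each $m$, some feasible pair with at most $Cm$ variables has a value $\langle c,z\rangle$ of denominator at least $2^m-1$. The same bound holds for its primal optimum, which contains $z$, and for all its dual optima. Take $m=\lfloor n/C\rfloor$ and any $\gamma$ with $1<\gamma<2^{1/C}$. □

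## 5 Consequences

### 5.1 Bounded denominators

For a single class, each of several weak conditions implies full half-integral duality.

**Theorem 5.1** *For an invariant class $\mathcal C\subseteq\mathcal F$, the following are equivalent. In (b)–(d) the assertion concerns all feasible pairs in $\mathcal C$, and $n$ is the number of variables.*

*(a) Some rational number does not belong to $\Gamma(\mathcal C,\mathcal C)$.*

*(b) There are primal optima with denominators uniformly bounded by $2^{o(n)}$.*

*(c) There are dual optima with denominators uniformly bounded by $2^{o(n)}$.*

*(d) There are half-integer primal and dual optima.*

*(e) $\mathcal C\subseteq\mathcal M^\pm$ or $\mathcal C\subseteq\mathcal L^\pm$.*

(Proof) If every member is separable, all five conditions hold by Theorems 2.1 and 2.2. Otherwise apply Theorem 4.1 with $\mathcal D=\mathcal C$. □

Thus $\mathcal M^\pm$ and $\mathcal L^\pm$ are the only maximal invariant subclasses of $\mathcal F$ in which Fenchel duality holds with bounded denominators.

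### 5.2 Intersections of polytopes

**Theorem 5.2** *Let $\mathcal P$ and $\mathcal Q$ be families of integral polytopes. Assume that each contains a polytope other than a box, and is closed under renaming coordinates, products and the maps $x\mapsto a\pm x$ with $a$ integral.*

*If all members of $\mathcal P\cup\mathcal Q$ have edges parallel to roots, or all are described by inequalities with roots as normals, then every vertex of $P\cap Q$ is half-integral for $P\in\mathcal P$ and $Q\in\mathcal Q$. Otherwise every positive integer divides the denominator of some such vertex, and the largest denominators grow at least exponentially with the dimension.*

(Proof) Let $\mathcal C$ consist of the sums of $\delta_{P\cap\mathbf Z^V}$, for $P\in\mathcal P$, and integer affine functions. Define $\mathcal D$ likewise. These classes are invariant and nonseparable, and their cells are the faces of the given polytopes.

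Each vertex of $P\cap Q$ is the unique primal optimum for some pair. Conversely, each $\mu(f,g)$ is the value of an integer affine function at such a vertex. The assertions follow from Theorem 4.1. □

### 5.3 Lagrange duality

Murota [17, Section 6] considers minimizing $c(x)$ over an integral base set $B$. His basic Lagrange dual [17, (6.16)] maximizes $-c^*(y)-\delta_B^*(-y)$ over integer vectors $y$. With real multipliers its value is $\mu(c,\delta_B)$.

**Theorem 5.3** *Let $\mathcal C\subseteq\mathcal F$ be invariant. As $c$ ranges over $\mathcal C$ and $B$ over finite integral base sets, the finite values $\mu(c,\delta_B)$ form*

- *$\mathbf Z$, if $\mathcal C\subseteq\mathcal M^\natural$;*
- *$\frac12\mathbf Z$, if $\mathcal C\subseteq\mathcal M^\pm$ and $\mathcal C\not\subseteq\mathcal M^\natural$;*
- *$\mathbf Q$, otherwise.*

*In particular, multipliers with a bounded denominator attain all these values if and only if $\mathcal C\subseteq\mathcal M^\pm$.*

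(Proof) The first case follows from Theorem 2.2. In the other cases $\mathcal C$ is nonseparable. Let $\mathcal D$ consist of the sums of the functions $\delta_B$ and integer affine functions. This is a nonseparable invariant subclass of $\mathcal M^\natural$. It is not contained in $\mathcal L^\pm$, because it contains $g$ of Example 1.2. Affine terms can be moved into $c$, so the set of values is $\Gamma(\mathcal C,\mathcal D)$, and Theorem 4.1 applies. □

## 6 Concluding Remarks

**Remark 6.1** Both classes must be nonseparable in Theorem 4.1. Let $\mathcal C$ be the invariant class generated by $\delta_{\{(0,0),(1,k)\}}$, where $k\ge1$, and let $\mathcal D$ consist of the separable members of $\mathcal F$. The primal problem splits into problems on single segments, whose breakpoints lie in $\frac1k\mathbf Z^2$. Minimizing $x_1$ subject to $x_2=1$ gives the value $1/k$. Hence $\Gamma(\mathcal C,\mathcal D)=\frac1k\mathbf Z$. The duality theorem of [19] also belongs to the separable case. □

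**Remark 6.2** Theorem 3.2 concerns the convex closures. The minimum of $f+g$ over integer points may be larger than $\mu(f,g)$, and in Example 1.1 it is infinite. □

**Remark 6.3** We have assumed finite effective domains throughout. For classes that allow infinite domains and are closed under restriction to integer intervals, Theorem 4.1 applies to their members in $\mathcal F$. Classes of functions with infinite domains that lack this closure property are not classified here. □
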